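# Finite length of interior proximal sequences over symmetric cones

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the interior proximal algorithm of López and Papa Quiroz for solvable convex symmetric cone programs, with the distance-like function generated by a kernel $\psi$ of their class, step sizes $\gamma_k$ and errors $\varepsilon_k$. Suppose that $\psi'(0^+)$ is finite and that $\psi'(t)-\psi'(0^+)=O(t\psi''(t))$ as $t\downarrow0$, as happens for the power kernels. We prove that the iterates have finite length whenever $\sum\sqrt{\gamma_k\varepsilon_k}<+\infty$. The constant in the length estimate depends only on the dimension, the kernel and a bound on the eigenvalues. No error bound or Kurdyka–Łojasiewicz property is needed. On simple algebras of rank at least three, the condition on $\psi$ is also necessary for such an estimate. Finally, on simple algebras, we show that $\sum\gamma_k=+\infty$ and $\sum\gamma_k\varepsilon_k<+\infty$ guarantee convergence on every solvable problem if and only if $\psi'(0^+)$ is finite or the rank is at most two.

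**KEYWORDS** Proximal distance; symmetric cone programming; proximal-type algorithms; finite length; self-contracted sequences

## 1. Introduction

Interior variants of Martinet's proximal method [1] replace the quadratic regularization by a term that keeps the iterates inside the feasible cone [2,3]. Auslender and Teboulle [4] unified their analysis through proximal distances, and Pan and Chen [5,6] developed this theory for second-order cones.

López and Papa Quiroz [7] constructed two families of proximal distances over symmetric cones. The first consists of Bregman distances. The second consists of *distance-like functions* $\widehat H$, which are Bregman distances with reversed arguments, generated by a scalar kernel $\psi$. Their global convergence result [7, Theorem 5.4] has one part for each family. The first part needs a boundary condition that holds only on polyhedral cones (see Remark 2), so we concentrate on the second. It asserts that, on a solvable problem over a simple algebra, the iterates converge to a solution provided that $\psi'(0^+)$ is finite, a compatibility condition (E.2) holds, and
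$$\sum\gamma_k=+\infty,\qquad\sum\varepsilon_k<+\infty,\qquad\sum\gamma_k\varepsilon_k<+\infty .$$
It gives no estimate of how far the iterates travel.

Curved boundaries are a known obstacle in this subject. For the entropic Bregman method on matrix and symmetric cones, limit points are optimal [8,9], and the whole sequence converges for linear semidefinite programs [10]. Pauwels [11] showed that, on a compact domain, Bregman's classical boundary condition forces the domain to be a polytope. Bolte and Pauwels [12] built a special Legendre kernel for which mirror descent does not converge.

Finite length is stronger than convergence, and two approaches to it are available. The exact Euclidean proximal sequence is self-contracted, so its length is at most a dimensional constant times its diameter [13–15]. Rectifiability of self-contracted curves extends to Riemannian manifolds [16], finite-dimensional normed spaces [17] and many metric spaces [18]. These results need monotonicity with respect to a metric or a norm, which the present algorithm does not provide. More recently, Chen and So [19] and Chen, Fan and So [20] analysed Bregman methods through a scaled Kurdyka–Łojasiewicz inequality. The finite length theorem in [20] allows boundary limits, but it requires this inequality and a separable kernel.

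In this paper we obtain three results for solvable problems and kernels in the class of [7].

- Suppose that $\psi'(0^+)$ is finite and $\psi'(t)-\psi'(0^+)=O(t\psi''(t))$ as $t\downarrow0$. Then, on every symmetric cone and for every closed proper convex objective with solution $x^*$,
$$\sum_k\widehat H(x^k,x^{k-1})^{1/2}\le C\Big(\widehat H(x^0,x^*)^{1/2}+\sum_k\sqrt{\gamma_k\varepsilon_k}\Big).$$
Here $C$ depends only on the dimension, on $\psi$ and on a bound for the eigenvalues of the points involved. This is our main result (Theorem 5.3). It covers all the explicit kernels in [7] for which $\psi'(0^+)$ is finite.
- The convergence theorem holds without (E.2) and without $\sum\varepsilon_k<+\infty$. In rank at most two, it also holds when $\psi'(0^+)=-\infty$ (Theorem 5.2).
- On simple algebras of rank at least three, both conditions on the kernel are necessary: the first for a uniform length estimate, and finiteness of $\psi'(0^+)$ for convergence on all problems (Theorem 5.6).

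Section 2 fixes the notation. Section 3 proves a relaxed triangle inequality for $\widehat H^{1/2}$ and derives a length bound from it. Section 4 gives examples. Section 5 treats the algorithm, and Section 6 concludes.

## 2. Preliminaries

We refer to [21] for Jordan algebras and to [22,23] for spectral functions.

### 2.1. Euclidean Jordan algebras

Let $\mathbb V$ be a Euclidean Jordan algebra (EJA) of dimension $n$ and rank $r$, with unit $e$ and cone of squares $\mathcal K$. We use the inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$ and its norm. The algebra need not be simple unless we say so. Each $x$ has a spectral decomposition $x=\sum_i\lambda_i(x)e_i(x)$ with $\lambda_1(x)\ge\dots\ge\lambda_r(x)$. For $T>0$, the set
$$\mathcal K_T:=\{x\in\mathcal K:\lambda_1(x)\le T\}$$
is convex and compact.

A Jordan frame $\{e_i\}$ determines the orthogonal Peirce decomposition $\mathbb V=\bigoplus_{i\le j}\mathbb V_{ij}$. Multiplication by $\sum_ia_ie_i$ acts on $\mathbb V_{ij}$ as the scalar $(a_i+a_j)/2$.

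### 2.2. Spectrally defined functions

For a scalar function $g$, put $g^{\rm sc}(x)=\sum_ig(\lambda_i(x))e_i(x)$. This map is continuous when $g$ is continuous, and $\operatorname{tr}g^{\rm sc}$ is convex when $g$ is convex. If $g$ is $C^1$ on $\mathbb R_{++}$, then $g^{\rm sc}$ is $C^1$ on $\operatorname{int}\mathcal K$ and $\nabla\operatorname{tr}g^{\rm sc}=(g')^{\rm sc}$. The derivative of $g^{\rm sc}$ at $x$ acts on the Peirce space $\mathbb V_{ij}$ of the frame of $x$ as the scalar $[\lambda_i(x),\lambda_j(x)]_g$, where
$$[s,t]_g=\frac{g(s)-g(t)}{s-t}\quad(s\ne t),\qquad[t,t]_g=g'(t).$$

Given $x,y\in\mathbb V$, the numbers $\pi_{ij}=\langle e_i(x),e_j(y)\rangle$ form a doubly stochastic matrix, and
$$\langle g_1^{\rm sc}(x),g_2^{\rm sc}(y)\rangle=\sum_{i,j}\pi_{ij}\,g_1(\lambda_i(x))\,g_2(\lambda_j(y)).\tag{1}$$
As in the usual proof of Klein's inequality, this identity transfers scalar inequalities to $\mathbb V$.

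### 2.3. Distance-like functions

Following [5–7], let $\widehat\Sigma$ be the class of functions $\psi:\mathbb R_+\to\mathbb R$ with the following properties:

- (C.1) $\psi$ is continuous and strictly convex.
- (C.2) $\psi$ is $C^2$ on $\mathbb R_{++}$, and $\psi''(t)\to+\infty$ as $t\downarrow0$.
- (C.3) $\xi(t):=t\psi'(t)-\psi(t)$ is convex and $\psi'$ is strictly concave on $\mathbb R_{++}$.
- (C.4) $(\psi')^{\rm sc}$ is concave with respect to $\mathcal K$, that is, $\langle z,(\psi')^{\rm sc}(\cdot)\rangle$ is concave on $\operatorname{int}\mathcal K$ for each $z\in\mathcal K$.

By (C.1) and (C.3),
$$\psi''\text{ is positive and decreasing},\qquad\tau(t):=t\psi''(t)=\xi'(t)\text{ is nondecreasing}.\tag{2}$$

Put $\Psi=\operatorname{tr}\psi^{\rm sc}$ and $\Xi=\operatorname{tr}\xi^{\rm sc}$. For $x\in\mathcal K$ and $y\in\operatorname{int}\mathcal K$, define
$$D(x,y):=\Psi(x)-\Psi(y)-\langle\nabla\Psi(y),x-y\rangle=\Psi(x)+\Xi(y)-\langle x,\nabla\Psi(y)\rangle.\tag{3}$$
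The distance-like function of [7] is $\widehat H(x,y):=D(y,x)$. Its gradient in the first variable is $\nabla^2\Psi(x)(x-y)$.

When $\psi'(0^+)>-\infty$, which is the case $\operatorname{dom}(\psi')=\mathbb R_+$ of [7], we extend $\psi'$, $\nabla\Psi$ and $D$ continuously to the boundary.

**Lemma 2.1:** *Let $\psi\in\widehat\Sigma$ and $x\in\mathcal K$.*

(a) *If $x,y\in\mathcal K_T$ and $D(x,y)$ is defined, then $D(x,y)\ge\frac12\psi''(T)\|x-y\|^2$.*

(b) *The sublevel sets of $D(x,\cdot)$ are bounded.*

(c) *If $\psi'(0^+)=-\infty$ and $x\in\operatorname{int}\mathcal K$, then $D(x,y)\to+\infty$ as $\lambda_r(y)\to0$.*

***Proof:*** Let
$$d(s,t):=\psi(s)-\psi(t)-\psi'(t)(s-t)=\int_s^t(u-s)\psi''(u)\,du.$$
From (1) and (2),
$$D(x,y)=\sum_{i,j}\pi_{ij}\,d(\lambda_i(x),\lambda_j(y)),\qquad d(s,t)\ge\tfrac12\psi''(\max\{s,t\})(s-t)^2.\tag{4}$$
Since $\|x-y\|^2=\sum_{i,j}\pi_{ij}(\lambda_i(x)-\lambda_j(y))^2$, part (a) follows.

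Moreover, $D(x,y)\ge\min_id(\lambda_i(x),\lambda_j(y))$ for every $j$. The integrand defining $d$ is at least $\tau(1)/2$ when $u\ge\max\{1,2s\}$. Thus $d(s,t)\to+\infty$ as $t\to+\infty$, which gives (b). If $\psi'(0^+)=-\infty$ and $s>0$, then $d(s,t)\to+\infty$ as $t\downarrow0$, which gives (c). □

## 3. Metric properties of distance-like functions

In this section, $\psi\in\widehat\Sigma$ satisfies one more condition:

- (C.5) $\psi'(0^+)>-\infty$ and $\displaystyle\limsup_{t\downarrow0}\frac{\psi'(t)-\psi'(0^+)}{t\psi''(t)}<+\infty$.

Fix $T>0$. By (C.5), continuity and (2),
$$\beta=\beta_T:=\sup_{0<t\le T}\frac{\psi'(t)-\psi'(0)}{t\psi''(t)}\in[1,+\infty).$$
We set $\kappa:=\sqrt{2\beta^3}$.

### 3.1. A relaxed triangle inequality

Inequalities of the following kind were used by Abdullah, Moeller and Venkatasubramanian [24], under the name $\mu$-defectiveness, for nearest neighbour search with separable divergences. We need a spectral version that holds up to the boundary, where $\nabla^2\Psi$ is unbounded.

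**Proposition 3.1:** *For all $a,x,y\in\mathcal K_T$,*
$$\big|D(x,a)^{1/2}-D(y,a)^{1/2}\big|\le\kappa\,D(x,y)^{1/2}.$$

***Proof:*** By continuity, we may assume that $a,x,y\in\operatorname{int}\mathcal K$. Let $s,t\in(0,T]$ and $m=\max\{s,t\}$. Concavity of $\psi'$ gives
$$\psi''(m)\le[s,t]_{\psi'}\le\frac{\psi'(m)-\psi'(0)}m\le\beta\psi''(m).\tag{5}$$
Combining (5) with (4) and $\psi''(m)\le\psi''(s)$, we obtain
$$(\psi'(s)-\psi'(t))(s-t)\le2\beta\,d(s,t),\qquad\frac{(\psi'(s)-\psi'(t))^2}{\psi''(s)}\le2\beta^2d(s,t).\tag{6}$$

Let $z\in\mathcal K_T\cap\operatorname{int}\mathcal K$ and $\omega=1/\psi''$. By (5), the operator $\nabla^2\Psi(z)^{-1}$ acts on $\mathbb V_{ij}$ as a positive scalar not exceeding $\omega(\lambda_i(z))+\omega(\lambda_j(z))$. Hence, for all $u\in\mathbb V$,
$$\langle u,\nabla^2\Psi(z)^{-1}u\rangle\le2\langle u,\omega^{\rm sc}(z)\circ u\rangle=2\langle\omega^{\rm sc}(z),u^2\rangle.$$
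Take $u=\nabla\Psi(z)-\nabla\Psi(a)$, which is the gradient of $D(\cdot,a)$ at $z$, and expand $u^2$. By associativity of the inner product, the mixed term satisfies
$$\langle\omega^{\rm sc}(z),\nabla\Psi(z)\circ\nabla\Psi(a)\rangle=\langle(\omega\psi')^{\rm sc}(z),(\psi')^{\rm sc}(a)\rangle.$$
Thus (1), for the pair $(z,a)$, applies to all three terms. With (6), it yields
$$\langle u,\nabla^2\Psi(z)^{-1}u\rangle\le2\sum_{i,j}\pi_{ij}\frac{\big(\psi'(\lambda_i(z))-\psi'(\lambda_j(a))\big)^2}{\psi''(\lambda_i(z))}\le4\beta^2D(z,a).$$

Now put $v=x-y$ and $z_t=y+tv$ for $t\in[0,1]$. For $\epsilon>0$, the last estimate and the Cauchy–Schwarz inequality give
$$\Big|\frac d{dt}\big(D(z_t,a)+\epsilon\big)^{1/2}\Big|\le\beta\,\langle v,\nabla^2\Psi(z_t)v\rangle^{1/2}.$$
Integrating and letting $\epsilon\downarrow0$, we get
$$\big|D(x,a)^{1/2}-D(y,a)^{1/2}\big|^2\le\beta^2\int_0^1\langle v,\nabla^2\Psi(z_t)v\rangle\,dt=\beta^2\langle\nabla\Psi(x)-\nabla\Psi(y),x-y\rangle.$$
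By (1) and the first inequality in (6), the right-hand side is at most $2\beta^3D(x,y)$. □

On $\mathcal K_T$, define
$$\rho(x,y):=\sup_{a\in\mathcal K_T}\big|D(x,a)^{1/2}-D(y,a)^{1/2}\big|.$$
This function is symmetric and satisfies the triangle inequality. The choice $a=y$ and Proposition 3.1 show that
$$D(x,y)^{1/2}\le\rho(x,y)\le\kappa\,D(x,y)^{1/2},\tag{7}$$
so $\rho$ is a metric. From (3) we also have the four-point identity
$$\langle\nabla\Psi(b)-\nabla\Psi(a),y-x\rangle=D(y,a)-D(y,b)-D(x,a)+D(x,b).\tag{8}$$
If $\{a,b,x,y\}$ has $\rho$-diameter at most $R$, then $|D(y,a)-D(x,a)|\le2R\rho(x,y)$, and the same holds with $b$ in place of $a$. Therefore
$$|\langle\nabla\Psi(b)-\nabla\Psi(a),y-x\rangle|\le4R\,\rho(x,y).\tag{9}$$

### 3.2. A length bound

Fix $x^0,\dots,x^N\in\mathcal K_T$. In this subsection, intervals are intervals of integers in $[0,N]$, and a *weight* is a family $\mu=(\mu_1,\dots,\mu_N)$ of nonnegative numbers. For $I=[s,t]$, put
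$$L(I)=\sum_{k=s+1}^t\rho(x^{k-1},x^k),\qquad\Delta(I)=\max_{j,k\in I}\rho(x^j,x^k),\qquad\mu(I)=\sum_{k=s+1}^t\mu_k.$$

The next lemma finds, inside a very long piece of the sequence, a long piece that is followed by a large chord.

**Lemma 3.2:** *Let $A\ge1$ and $0<\eta\le1$, and suppose that $L(I)>(64A/\eta)(\Delta(I)+\mu(I))$. Then there are $P=[s,t]\subseteq I$ and indices $s\le a<b\le t$ such that $R:=\Delta(P)>0$ and, with $J=[s,a]$,*
$$\mu(P)\le\eta R,\qquad\rho(x^a,x^b)\ge R/2,\qquad L(J)>A\,(4R+\mu(J)).$$

***Proof:*** Put $K=16A$ and $K'=2K/\eta$. Call an interval $Q$ *long* if $L(Q)>K\Delta(Q)+K'\mu(Q)$. A single point is not long.

Start at the right endpoint $t$ of $I$. If some $[s,t]\subseteq I$ is long, split off the one with the largest $s$, and repeat with $s$ in place of $t$. This divides $I$ into long intervals $Q_1,\dots,Q_m$ and a remainder $Q_0$ that is not long. Since $L(I)>2K'(\Delta(I)+\mu(I))$,
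$$\sum_{i=1}^mL(Q_i)\ge L(I)-K\Delta(I)-K'\mu(Q_0)>2K'\sum_{i=1}^m\mu(Q_i).$$
Hence one of the long intervals, say $P=[s,t]$, satisfies $L(P)>2K'\mu(P)$.

By construction, no interval $[s',t]$ with $s<s'\le t$ is long. Taking $s'=s+1$ gives $L(P)\le(K+1)R+K'\mu(P)$. Thus $K'\mu(P)<(K+1)R$, so $R>0$ and $\mu(P)\le\eta R$.

Let $a$ be the largest index in $P$ with $\Delta([a,t])\ge R/2$. Then $a<t$ and $\Delta([a+1,t])<R/2$, so $\rho(x^a,x^b)\ge R/2$ for some $b\in[a+1,t]$. As $P$ is long and $[a+1,t]$ is not,
$$L(J)=L(P)-\rho(x^a,x^{a+1})-L([a+1,t])>(K/2-1)R+K'\mu(J)\ge A(4R+\mu(J)).\qquad\square$$

We now show that an excessively long sequence contains a configuration that cannot exist in dimension $n$. This general strategy is that of Zolotov [18], who extracts sets with small angles from self-contracted curves. Here the configuration is a family of $n+1$ linearly independent chords.

**Theorem 3.3:** *Let $F_0,\dots,F_N\in\mathbb R\cup\{+\infty\}$ and $\delta_1,\dots,\delta_N\ge0$. Suppose that*
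$$D(x^j,x^k)\le D(x^j,x^{k-1})+\delta_k^2\qquad\text{whenever }k\ge1\text{ and }F_j\le F_k.\tag{10}$$
*Then*
$$L([0,N])\le(16\kappa)^{2(n+1)(n+2)}\Big(\Delta([0,N])+\sum_{k=1}^N\delta_k\Big).$$

***Proof:*** Write $y^k=\nabla\Psi(x^k)$, and put
$$\theta=(16\kappa)^{-2},\qquad\eta=\theta^{n+1},\qquad B=64/\eta.$$
The constant in the statement is at least $B^{n+1}$. Suppose that the conclusion is false. Then, with $I_1=[0,N]$ and $\mu^1_k=\delta_k$, the inequality
$$L(I_i)>B^{n+2-i}\big(\Delta(I_i)+\mu^i(I_i)\big)\tag{11}$$
holds for $i=1$.

*Step 1: nested intervals.* Let $1\le i\le n+1$, and assume (11) for a weight satisfying $\mu^i_k\ge\delta_k$. Lemma 3.2, with $A=B^{n+1-i}$, provides an interval $P_i=[s,t]\subseteq I_i$, indices $a<b$ and $R_i=\Delta(P_i)$. Put $I_{i+1}=[s,a]$. Note that
$$\sum_{k=s+1}^t\delta_k^2\le\mu^i(P_i)^2\le\eta^2R_i^2.$$

Let $\alpha=\min_{s\le k\le a}F_k$. For $l\in\{a,b\}$, let $l'$ be the last index in $[s,l]$ with $F_{l'}\le\alpha$. Set $z=x^{a'}$ and $z'=x^{b'}$. For $l'<k\le l$ we have $F_k>\alpha\ge F_{l'}$, so summing (10) gives
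$$D(z,x^a)\le\eta^2R_i^2,\qquad D(z',x^b)\le\eta^2R_i^2.\tag{12}$$
Define
$$p_i=\frac{z'-z}{R_i},\qquad q_i=\frac{y^b-y^a}{R_i},\qquad\mu^{i+1}_k=\mu^i_k+|\langle y^k-y^{k-1},p_i\rangle|.$$

For $s<k\le a$ we have $F_k\ge\alpha\ge\max\{F_{a'},F_{b'}\}$. Hence, by (10), the numbers
$$u_k(w):=D(w,x^{k-1})-D(w,x^k)+\delta_k^2,\qquad w\in\{z,z'\},$$
are nonnegative. By (8), $\langle y^k-y^{k-1},z'-z\rangle=u_k(z')-u_k(z)$. Telescoping and using (7), we find
$$\sum_{k=s+1}^a|\langle y^k-y^{k-1},z'-z\rangle|\le D(z,x^s)+D(z',x^s)+2\eta^2R_i^2\le3R_i^2.$$
Thus $\Delta(I_{i+1})+\mu^{i+1}(I_{i+1})\le4R_i+\mu^i(I_{i+1})$. The last inequality of Lemma 3.2 now gives (11) for $i+1$.

In this way we obtain intervals $P_1\supseteq\dots\supseteq P_{n+1}$ and vectors $p_i,q_i$ for $1\le i\le n+1$.

*Step 2: the matrix $M_{ij}=\langle q_i,p_j\rangle$.* Let $j<i$. Then $\mu^i_k\ge|\langle y^k-y^{k-1},p_j\rangle|$ for all $k$, so
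$$|M_{ij}|\le\mu^i(P_i)/R_i\le\eta.$$

Let $j>i$. The four points defining $q_i$ and $p_j$ have their indices in $P_i$, and the two points defining $p_j$ are at $\rho$-distance at most $R_j$. Hence (9) gives $|M_{ij}|\le4$.

For $j=i$, we use the notation of Step 1. By (7) and (12), both $\rho(z,x^a)$ and $\rho(z',x^b)$ are at most $\kappa\eta R_i\le R_i/4$. Since $\rho(x^a,x^b)\ge R_i/2$, both $\rho(z,x^b)$ and $\rho(z',x^a)$ are at least $R_i/4$. Then (7), (8) and (12) give
$$M_{ii}=\frac{D(z',x^a)+D(z,x^b)-D(z',x^b)-D(z,x^a)}{R_i^2}\ge\frac1{8\kappa^2}-2\eta^2\ge30\theta.$$

*Step 3: contradiction.* The matrix $(\theta^{j-i}M_{ij})$ is similar to $M$. In each of its rows, the absolute values of the off-diagonal entries add up to at most
$$4\sum_{l\ge1}\theta^l+\eta\sum_{l=1}^n\theta^{-l}\le10\theta.$$
It is therefore strictly diagonally dominant, and $M$ is nonsingular. Hence $p_1,\dots,p_{n+1}$ are linearly independent, which contradicts $\dim\mathbb V=n$. □

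## 4. Examples of kernels

We first check (C.4) for the basic kernels on every EJA, by the classical argument for operator concavity. Let $\mathcal P$ denote the quadratic representation. For $x\in\operatorname{int}\mathcal K$, $u\in\mathbb V$ and $v=\mathcal P(x^{-1/2})u$, one has
$$(x+tu)^{-1}=\mathcal P(x^{-1/2})(e+tv)^{-1}$$
for small $t$. The second derivative at $t=0$ is $2\mathcal P(x^{-1/2})v^2\in\mathcal K$, so inversion is convex with respect to $\mathcal K$. The formulas
$$t^q=\frac{\sin q\pi}\pi\int_0^\infty\Big(1-\frac s{t+s}\Big)s^{q-1}ds\quad(0<q<1),\qquad\ln t=\int_0^\infty\Big(\frac1{1+s}-\frac1{t+s}\Big)ds$$
then show that $x^q$ and $\ln x$ are concave with respect to $\mathcal K$. In particular, the octonion algebra need not be excluded, as it is in [7, Remark 7]. Conditions (C.1)–(C.3) are elementary in the examples below.

**Example 4.1 (Power kernels):** Let $\psi(t)=t^{q+1}/(q+1)+\nu t^2/2$, with $0<q<1$ and $\nu\ge0$ (see [7, Examples 4.6 and 4.9]). Since $\psi'(t)=t^q+\nu t$ and $t\psi''(t)=qt^q+\nu t$, condition (C.5) holds with $\beta_T\le1/q$ for every $T$.

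**Example 4.2 (Entropy):** The kernel $\psi_0(t)=t\ln t-t+1$ of [7, Example 4.7] belongs to $\widehat\Sigma$. It satisfies $\psi_0'(0^+)=-\infty$ and $t\psi_0''(t)=1$.

**Example 4.3:** Let $\psi(t)=\int_0^1t^{q+1}(q+1)^{-1}dq$. Then $\psi\in\widehat\Sigma$ and $\psi'(0^+)=0$. As $t\downarrow0$, we have $\psi'(t)\sim|\ln t|^{-1}$ and $t\psi''(t)\sim|\ln t|^{-2}$. Thus (C.5) is strictly stronger than finiteness of $\psi'(0^+)$.

## 5. Study of the proximal algorithm in symmetric cone programming

Consider the problem
$$f_*=\min\{f(x):x\in\mathcal F\},\qquad\mathcal F=\{x\in\mathcal K:\mathcal Ax=b\},\tag{SCP}$$
where $f$ is closed, proper and convex and $\mathcal A$ is linear. The equality constraints may be absent. We assume throughout that the solution set $\mathcal F_*$ is nonempty and that $f_*$ is finite.

**Algorithm IPAPD** [7]. Let $\psi\in\widehat\Sigma$, $\gamma_k>0$ and $\varepsilon_k\ge0$. Starting from $x^0\in\mathcal F\cap\operatorname{int}\mathcal K$, find $x^k\in\mathcal F\cap\operatorname{int}\mathcal K$, $g^k$ and $s^k$ such that
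$$g^k\in\partial_{\varepsilon_k}f(x^k),\qquad\gamma_kg^k+\nabla^2\Psi(x^k)(x^k-x^{k-1})=\mathcal A^*s^k.\tag{13}$$
Here $\partial_\varepsilon f$ is the $\varepsilon$-subdifferential. Existence of the iterates is treated in [7, Proposition 5.1]. Our results apply to any sequence satisfying (13).

### 5.1. Convergence and finite length

The following estimate is inequality (23) of [7]. We include its proof, which does not need $\mathbb V$ to be simple.

**Lemma 5.1:** *For all $z\in\mathcal F$ and $k\ge1$,*
$$\gamma_k(f(x^k)-f(z))\le D(z,x^{k-1})-D(z,x^k)+\gamma_k\varepsilon_k.\tag{14}$$

***Proof:*** By (3), (C.3) and (C.4), the function $D(z,\cdot)$ is convex on $\operatorname{int}\mathcal K$. Its gradient at $x$ is $\nabla^2\Psi(x)(x-z)$. Using (13), we get
$$D(z,x^{k-1})-D(z,x^k)\ge\langle\nabla^2\Psi(x^k)(x^k-z),x^{k-1}-x^k\rangle=\gamma_k\langle g^k,x^k-z\rangle.$$
The last term is at least $\gamma_k(f(x^k)-f(z)-\varepsilon_k)$. □

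We begin with convergence, by refining the usual Fejér argument [3,4,7].

**Theorem 5.2:** *Let $\psi\in\widehat\Sigma$, and suppose that $\psi'(0^+)>-\infty$ or that $r\le2$. If $\sum\gamma_k=+\infty$ and $\sum\gamma_k\varepsilon_k<+\infty$, then $\{x^k\}$ converges to a solution of (SCP).*

***Proof:*** By (14), the sequence $\{D(z,x^k)\}$ converges for every $z\in\mathcal F_*$, and $\sum\gamma_k(f(x^k)-f_*)<+\infty$. Hence $\{x^k\}$ is bounded, by Lemma 2.1(b), and $\liminf f(x^k)=f_*$.

Fix $\alpha>f_*$. For large $k$, let $k'$ be the last index not exceeding $k$ with $f(x^{k'})\le\alpha$. Then $k'\to\infty$, and (14) with $z=x^{k'}$ gives
$$D(x^{k'},x^k)\le\sum_{j>k'}\gamma_j\varepsilon_j\to0.$$
By Lemma 2.1(a) and lower semicontinuity, $f\le\alpha$ at every limit point. As $\alpha$ is arbitrary, all limit points belong to $\mathcal F_*$.

Let $\bar x$ be a limit point. If $\psi'(0^+)>-\infty$ or $\bar x\in\operatorname{int}\mathcal K$, then $D(\bar x,\cdot)$ is continuous at $\bar x$. The convergent sequence $\{D(\bar x,x^k)\}$ then has limit zero, and $x^k\to\bar x$ by Lemma 2.1(a).

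It remains to treat the case where $r\le2$, $\psi'(0^+)=-\infty$ and a limit point lies on the boundary. By Lemma 2.1(c), the convex set $\mathcal F_*$ does not meet $\operatorname{int}\mathcal K$, so it lies in a proper face. Since $r\le2$, this face is contained in a ray $\mathbb R_+c$, with $c$ a primitive idempotent.

Suppose that $t_1c\ne t_2c$ are limit points. Both sequences
$$D(t_ic,x^k)=\Psi(t_ic)+\Xi(x^k)-t_i\langle c,\nabla\Psi(x^k)\rangle,\qquad i=1,2,$$
converge, and hence so does $\{\Xi(x^k)\}$. By (2), $\xi$ extends to a continuous, strictly increasing function on $\mathbb R_+$. Thus $\Xi(t_1c)=\Xi(t_2c)$, which forces $t_1=t_2$, a contradiction. □

We can now state the main result.

**Theorem 5.3:** *Let $\mathbb V$ be any EJA of dimension $n$, let $\psi\in\widehat\Sigma$ satisfy (C.5), and let $x^*\in\mathcal F_*$. If $0\le l<N$ and $x^*,x^l,\dots,x^N\in\mathcal K_T$, then*
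$$\sum_{k=l+1}^N\widehat H(x^k,x^{k-1})^{1/2}\le(8\beta_T)^{3(n+2)^2}\Big(\widehat H(x^l,x^*)^{1/2}+\sum_{k=l+1}^N\sqrt{\gamma_k\varepsilon_k}\Big).\tag{15}$$
*Consequently, if $\sum\sqrt{\gamma_k\varepsilon_k}<+\infty$, then*
$$\sum_{k=1}^\infty\|x^k-x^{k-1}\|<+\infty.$$
*If also $\sum\gamma_k=+\infty$, the limit of $\{x^k\}$ solves (SCP).*

***Proof:*** Put $F_k=f(x^k)$ and $\delta_k=\sqrt{\gamma_k\varepsilon_k}$. By (13), $F_k$ is finite for $k\ge1$. Inequality (14) with $z=x^j$ then gives (10).

Let $S$ be the quantity in parentheses in (15). Taking $z=x^*$ in (14), we get $D(x^*,x^k)\le S^2$ for $l\le k\le N$. Hence $\Delta([l,N])\le2\kappa S$, by (7). Theorem 3.3, applied to $x^l,\dots,x^N$, yields
$$L([l,N])\le3\kappa(16\kappa)^{2(n+1)(n+2)}S\le(16\kappa)^{2(n+2)^2}S.$$
Since $(16\kappa)^2=(8\beta_T)^3$ and $\widehat H(x^k,x^{k-1})^{1/2}\le\rho(x^{k-1},x^k)$, this proves (15).

If $\sum\delta_k<+\infty$, then (14) and Lemma 2.1(b) place $x^*$ and the whole sequence in one set $\mathcal K_T$. Finite length follows from (15) and Lemma 2.1(a). The last assertion follows from Theorem 5.2. □

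For the kernels of Example 4.1, the constant in (15) can be taken to be $(8/q)^{3(n+2)^2}$, whatever the value of $T$.

**Remark 1:** The square roots of the errors cannot be removed. Let $\gamma_k=1$, and let $\{\varepsilon_k\}$ be nonincreasing with $\sum\sqrt{\varepsilon_k}=+\infty$, for instance $\varepsilon_k=k^{-2}$. Take $f(x)=\frac12\|x-e\|^2$, without equality constraints. Then $g\in\partial_\varepsilon f(x)$ iff $\frac12\|g-(x-e)\|^2\le\varepsilon$. For small $c>0$, the points
$$x^k=\big(1+(-1)^kc\sqrt{\varepsilon_{k+1}}\big)e$$
therefore satisfy (13), and they form a sequence of infinite length.

**Remark 2:** Part (a) of [7, Theorem 5.4] concerns the Bregman distance $D_\phi$ of a kernel with $\phi(0)$ finite and $\phi'(0^+)=-\infty$. It assumes that $D_\phi(y,v^k)\to0$ whenever interior points $v^k$ converge to $y\in\mathcal K$. This fails on every nonpolyhedral symmetric cone, by the mechanism described in [8,11].

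Indeed, such an algebra has a simple ideal of rank at least two. Rotating two idempotents in that ideal gives Jordan frames $\{e_i^k\}\to\{e_i\}$ with $\langle e_1,e_2^k\rangle>0$. Let $y=e-e_2$ and $v^k=e-(1-t_k)e_2^k$, and let $d_\phi$ be the scalar Bregman distance of $\phi$. By (1),
$$D_\phi(y,v^k)\ge\langle e_1,e_2^k\rangle\,d_\phi(1,t_k),$$
which tends to $+\infty$ if $t_k\downarrow0$ fast enough.

### 5.2. Necessity of the conditions on the kernel

In this subsection, the problems that we construct have no equality constraints. Let $x^0,x^1,\dots$ be a finite or infinite sequence in $\operatorname{int}\mathcal K$ with at least three terms, and put $v_k=\nabla^2\Psi(x^k)(x^k-x^{k-1})$. We call the sequence *admissible* for $\psi$ if
$$m_k:=\inf_{j>k}\langle v_k,x^j-x^k\rangle>0$$
for every $k\ge1$ that is not the last index.

The next lemma is an elementary discrete counterpart of the realization of self-contracted curves as gradient flows in [25].

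**Lemma 5.4:** *For every admissible sequence, there are a convex Lipschitz function $f\ge0$ and steps $\gamma_k\ge1$ such that (13) holds, with $\varepsilon_k=0$, for every $k\ge1$ that is not the last index. The function $f$ vanishes at the last term of a finite sequence, and at all limit points of an infinite one.*

***Proof:*** Put $\ell_k(x)=m_k-\langle v_k,x-x^k\rangle$. Then $\ell_k(x^k)=m_k>0$, and $\ell_k(x^j)\le0$ for $j>k$. Choose successively $\gamma_k\ge\max\{1,\|v_k\|\}$ so large that $\ell_k(x^j)/\gamma_k\le m_j/\gamma_j$ for $1\le j<k$. Define
$$f=\max\Big\{0,\ \sup_k\ell_k/\gamma_k\Big\}.$$
Then $f(x^k)=\ell_k(x^k)/\gamma_k$. Hence $f$ is finite, convex and $1$-Lipschitz, and $-v_k/\gamma_k\in\partial f(x^k)$. Finally, every $\ell_k$ is nonpositive at the last term or at a limit point. □

**Proposition 5.5:** *Let $\mathbb V$ be simple with $r\ge3$, and let $\psi\in\widehat\Sigma$ satisfy $\psi'(0^+)=-\infty$. Then there is a bounded infinite admissible sequence that does not converge.*

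***Proof:*** By the classification of simple EJAs [21, Chapter V], $\mathbb V$ is an algebra of Hermitian $r\times r$ matrices, and so it contains the real symmetric ones. We use matrices $\operatorname{diag}(x,I_{r-3})$ with $x$ real symmetric of order three, and omit the constant block. Adding a linear term to $\psi$, we may assume that $h:=\psi'$ satisfies $h(1)=0$.

*Step 1: a curve.* Let $\delta\in(0,1/2)$ be small, and let $t\ge t_0:=2\ln(1/\delta)$, so that $\mathrm e^{-t/2}\le\delta$. All constants in $O(\cdot)$ depend only on $\psi$. Put
$$u(t)=\delta\sin t,\qquad a_1=1+u,\qquad a_2=1-u,$$
$$\chi(v)=h'(1+v)+h'(1-v),\qquad g=\chi(u)\,\dot u.$$
Define positive functions $w_1,w_2$ by
$$w_1^2=1+2\mathrm e^{-t/2}+\frac12\int_0^u(1-v)\chi(v)\,dv,\qquad w_2^2=1+2\mathrm e^{-t/2}-\frac12\int_0^u(1+v)\chi(v)\,dv.$$
Then $w_i-1$, $\dot w_i$ and $g$ are $O(\delta)$. Differentiation gives, for all $s,t\ge t_0$,
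$$2\sum_{i=1}^2a_i(s)\,w_i(t)\dot w_i(t)=g(t)\big(u(s)-u(t)\big)-2\mathrm e^{-t/2}.\tag{16}$$

Set
$$w=(w_1,w_2,\mathrm e^t)^\top,\qquad\vartheta=\mathrm e^{-t}(w_1,w_2)^\top,\qquad E=\begin{pmatrix}I_2\\-\vartheta^\top\end{pmatrix},\qquad Q=E\,(I_2+\vartheta\vartheta^\top)^{-1/2}.$$
The columns of $Q$ are an orthonormal basis of $w^\perp$. Since $h(0^+)=-\infty$, we can define $\lambda=h^{-1}(-\|w\|^2)\in(0,1)$ and
$$x(t)=U+Z,\qquad U=Q\operatorname{diag}(a_1,a_2)Q^\top,\qquad Z=\lambda\,\frac{ww^\top}{\|w\|^2}.$$
This is a $C^1$ curve of positive definite matrices, and
$$\nabla\Psi(x(t))=W-ww^\top,\qquad W=Q\operatorname{diag}(h(a_1),h(a_2))Q^\top.$$

*Step 2: derivatives.* Since $\vartheta$ and $\dot\vartheta$ are $O(\mathrm e^{-t})$,
$$\dot U=\dot u\operatorname{diag}(1,-1,0)+O(\mathrm e^{-t}),\qquad\dot W=\dot u\operatorname{diag}(h'(a_1),-h'(a_2),0)+O(\mathrm e^{-t}).$$
By (2), $h'(v)\le\tau(1)/v$ on $(0,1]$, so $h^{-1}(-m)\le\exp(-m/\tau(1))$ for $m\ge0$. As $h^{-1}$ is positive, increasing and convex, we also have $0<(h^{-1})'(-m)\le h^{-1}(1-m)$ for $m\ge1$. Now $\|w\|^2\ge\mathrm e^{2t}$, while $w$ and $\dot w$ are $O(\mathrm e^t)$. It follows that $Z$ and $\dot Z$ are $O(\mathrm e^{-3t})$. In particular,
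$$x(t)=\operatorname{diag}(1+\delta\sin t,\ 1-\delta\sin t,\ 0)+O(\mathrm e^{-t}).\tag{17}$$

*Step 3: a strict monotonicity estimate.* Let $s>t$ and $\zeta=\mathrm e^{t-s}$. Since $\min\{1,s-t\}\le2(1-\zeta)$, the differences $u(s)-u(t)$ and $w_i(s)-w_i(t)$ are $O(\delta(1-\zeta))$. Integrating the estimates of Step 2, we get $Z(s)-Z(t)=O(\mathrm e^{-3t}(1-\zeta))$ and
$$x(s)-x(t)=(u(s)-u(t))\operatorname{diag}(1,-1,0)+O(\mathrm e^{-t}(1-\zeta)).\tag{18}$$
Because $\nabla^2\Psi(x)\dot x$ is the derivative of $W-ww^\top$,
$$\Gamma:=\langle\nabla^2\Psi(x(t))\dot x(t),\,x(s)-x(t)\rangle=\Gamma_1+\Gamma_2,$$
where
$$\Gamma_1=\langle\dot W(t),x(s)-x(t)\rangle,\qquad\Gamma_2=-2\dot w(t)^\top(x(s)-x(t))\,w(t).$$
By Step 2 and (18),
$$\Gamma_1=g(t)(u(s)-u(t))+O(\mathrm e^{-t}(1-\zeta)).$$
Since $U(t)w(t)=0$,
$$\Gamma_2=-2\dot w(t)^\top U(s)\,w(t)+O(\mathrm e^{-t}(1-\zeta)).$$
The components of $E(s)^\top\dot w(t)$ are $\dot w_i(t)-\zeta w_i(s)=O(1)$. Those of $E(s)^\top w(t)$ are
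$$w_i(t)-\zeta w_i(s)=(1-\zeta)\big(w_i(t)+O(\delta\zeta)\big).$$
Moreover, $(I_2+\vartheta(s)\vartheta(s)^\top)^{-1/2}=I_2+O(\mathrm e^{-t})$. Using (16), we obtain
$$\begin{aligned}\frac{\Gamma_2}{1-\zeta}&=2\sum_{i=1}^2a_i(s)\big(\zeta w_i(s)-\dot w_i(t)\big)\big(w_i(t)+O(\delta\zeta)\big)+O(\mathrm e^{-t})\\&=\zeta(4+O(\delta))-g(t)(u(s)-u(t))+2\mathrm e^{-t/2}+O(\mathrm e^{-t}).\end{aligned}$$
In $\Gamma_1+\Gamma_2$, the terms containing $g$ add up to $\zeta g(t)(u(s)-u(t))=O(\delta^2)\zeta(1-\zeta)$. Recall that $\mathrm e^{-t}\le\delta\mathrm e^{-t/2}$. Fixing $\delta$ small enough, we conclude that
$$\Gamma=(1-\zeta)\big[\zeta(4+O(\delta))+2\mathrm e^{-t/2}+O(\mathrm e^{-t})\big]\ge(1-\zeta)\,\mathrm e^{-t/2}\qquad(s>t\ge t_0).\tag{19}$$

*Step 4: discretization.* By (18), $\|x(s)-x(t)\|\le C_0(1-\zeta)$ for some constant $C_0$. On compact intervals, $\dot x$ is uniformly continuous and $\nabla^2\Psi(x(\cdot))$ is bounded. We can thus subdivide each interval $[t_0+m,t_0+m+1]$, $m=0,1,\dots$, into finitely many pieces so that the resulting nodes $t_0<t_1<\cdots$ satisfy
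$$\Big\|\nabla^2\Psi(x(t_k))\Big(\frac{x(t_k)-x(t_{k-1})}{t_k-t_{k-1}}-\dot x(t_k)\Big)\Big\|\le\frac{\mathrm e^{-t_k/2}}{2C_0}.$$
Put $x^k=x(t_k)$. For all $j>k\ge1$, estimate (19) gives
$$\langle v_k,x^j-x^k\rangle\ge\tfrac12(t_k-t_{k-1})\,\mathrm e^{-t_k/2}\big(1-\mathrm e^{t_k-t_{k+1}}\big)>0.$$
The sequence is therefore admissible. Since $t_k\to\infty$ and $t_k-t_{k-1}\le1$, formula (17) shows that it is bounded and does not converge. □

**Theorem 5.6:** *Let $\mathbb V$ be simple with $r\ge3$, and let $\psi\in\widehat\Sigma$.*

(a) *The algorithm IPAPD converges on every solvable problem (SCP), for all starting points and all parameters with $\sum\gamma_k=+\infty$ and $\sum\gamma_k\varepsilon_k<+\infty$, if and only if $\psi'(0^+)>-\infty$.*

(b) *Let $T>0$. Condition (C.5) holds if and only if there is a constant $C$ such that*
$$\sum_{k=1}^N\widehat H(x^k,x^{k-1})^{1/2}\le C\,\widehat H(x^0,x^*)^{1/2}\tag{20}$$
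*for every problem (SCP), every solution $x^*\in\mathcal K_T$, every $N$, and all iterates $x^0,\dots,x^N\in\mathcal K_T$ generated with $\varepsilon_k=0$ and arbitrary positive steps.*

*In both parts, the counterexamples use exact iterations, Lipschitz objectives and suitably chosen steps $\gamma_k\ge1$.*

***Proof:***

(a) Sufficiency is Theorem 5.2. For necessity, apply Lemma 5.4 to the sequence of Proposition 5.5. Its limit points are zeros of $f\ge0$, so the resulting problem is solvable.

(b) Theorem 5.3 shows that (C.5) implies (20). Suppose now that (C.5) fails. We claim that
$$\limsup_{t\downarrow0}\frac{\tau(t/\Lambda)}{\tau(t)}=1\qquad\text{for every }\Lambda>1.\tag{21}$$
Otherwise, by (2), there are $\Lambda>1$ and $\zeta\in(0,1)$ with $\tau(t/\Lambda)\le\zeta\tau(t)$ for all small $t$. For such $t$,
$$\psi'(t)-\psi'(0^+)=\int_0^t\frac{\tau(s)}s\,ds\le\ln\Lambda\sum_{j\ge0}\tau(t\Lambda^{-j})\le\frac{\ln\Lambda}{1-\zeta}\,\tau(t).$$
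This gives (C.5), and so (21) is proved.

Let $C>0$. Take the sequence $\{y^k\}$ that Proposition 5.5 provides for the entropy $\psi_0$, and let $D_0$ be the corresponding function (3). This sequence is bounded and does not converge. Hence $\sum D_0(y^{k-1},y^k)^{1/2}=+\infty$, by Lemma 2.1(a), while $D_0(y^k,y^0)$ is bounded. Fix $N$ such that
$$\sum_{k=1}^ND_0(y^{k-1},y^k)^{1/2}>C\,D_0(y^{N+1},y^0)^{1/2}.\tag{22}$$

Choose $b>0$ and $\Lambda>1$ so that $[b/\Lambda,b]$ contains all eigenvalues of $y^0,\dots,y^{N+1}$. By (21), there are $t_l\downarrow0$ with $\tau(t_l/\Lambda)/\tau(t_l)\to1$. For $l\ge1$, put
$$c_l=t_l/b,\qquad\psi_l(s)=\frac{\psi(c_ls)}{c_l\,\tau(t_l)}.$$
Since $\tau$ is nondecreasing, $s\psi_l''(s)=\tau(c_ls)/\tau(t_l)\to1$ uniformly on $[b/\Lambda,b]$. That is, $\psi_l''\to\psi_0''$ uniformly there.

By the divided difference formula and (4), the Hessians and Bregman distances generated by $\psi_l$ converge to those generated by $\psi_0$ at the points $y^0,\dots,y^{N+1}$. Admissibility of this finite sequence and (22) amount to finitely many strict inequalities. Both therefore hold for $\psi_l$ when $l$ is large.

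By scaling, the points $x^k=c_ly^k$, $0\le k\le N+1$, form an admissible sequence for $\psi$ and satisfy (22) with $D$ in place of $D_0$. They lie in $\mathcal K_T$ for large $l$. Lemma 5.4 turns $x^0,\dots,x^N$ into exact iterates for a problem with solution $x^*=x^{N+1}$. Thus (20) fails for the given $C$. □

## 6. Conclusions

For kernels satisfying (C.5), we have strengthened the convergence theorem of [7] for distance-like functions to a finite length theorem. It holds on every symmetric cone and for every solvable convex problem, provided that $\sum\sqrt{\gamma_k\varepsilon_k}<+\infty$.

On simple algebras of rank at least three, the kernels of $\widehat\Sigma$ fall into three classes:

- If (C.5) holds, the length obeys a uniform estimate.
- If $\psi'(0^+)$ is finite but (C.5) fails, the iterates converge under the parameter conditions of Theorem 5.2, and no estimate of the form (20) exists.
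- If $\psi'(0^+)=-\infty$, even exact iterates can fail to converge.

For the middle class, which contains Example 4.3, we have not decided whether each individual exact sequence has finite length. Nor have we tried to optimize the dependence of the constant in (15) on the dimension.
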